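# On the Existence of Safe Sliding Manifolds for Multi-Input Systems with Convex Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Safe Sliding Manifold (SSM) is a sliding manifold of relative degree one that misses an unsafe set and carries globally asymptotically stable dynamics. We determine when one exists, as a smooth global graph, for plants in regular form with $m\ge2$ inputs and reduced dynamics affine in the virtual control. The unsafe set consists of finitely many pairwise disjoint compact convex obstacles that exclude the origin. Every stabilizable linear plant has an SSM, which can be taken polynomial. A nonlinear plant with a stable sliding manifold, a virtual input matrix of rank $m$ and a set of forced equilibria homeomorphic to $\mathbb R^m$ has an SSM if and only if safe equilibria connect the origin to infinity. This covers square block strict-feedback plants. Given an SSM, a unit control with state-dependent, unbounded gain reaches it safely within a prescribed time from almost every safe state, despite matched uncertainties. The existence result fails for one input and for overlapping obstacles.

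**Index Terms:** Safe sliding mode control; sliding manifold design; robust stabilization; convex integration.

## I. Introduction

Safety critical control asks for feedback laws that keep the state out of a prescribed region. Sliding Mode Control (SMC) is attractive for this purpose because the motion on a sliding manifold is insensitive to matched uncertainties [1], [2]. The classical design methods, however, place the manifold without regard to the unsafe set.

Gomez, Cruz-Ancona and Fridman [3] introduced the notion of SSM. They obtained one from the gradient of a control Lyapunov-barrier function [4], assuming that the resulting manifold is connected and has relative degree one. Their reaching phase follows a transient function planned for each initial state. The starting point is restrictive, since around a bounded obstacle no such function satisfies its decrease condition on the whole safe set [5], [6].

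The discussion in [3] leaves two questions open within the classical framework of SMC: *for which plants and unsafe sets does an SSM exist*, and *how can it be reached safely in finite time?* We answer them for plants in regular form with affine reduced dynamics, at least two inputs, and finitely many disjoint compact convex obstacles.

For stabilizable linear plants an SSM always exists, whatever the number and size of the obstacles (Theorem 2). For a nonlinear class that includes square block strict-feedback plants there is exactly one obstruction: the unsafe set may enclose the origin within the set of forced equilibria (Theorem 1). When it does not, any stable sliding manifold can be made safe with an arbitrarily small change of the reduced trajectories. Finally, a single unit control reaches the SSM safely from almost every safe state, with no transient function (Theorem 3).

The construction has two stages. We first deform a stable manifold off the obstacles without creating equilibria, which may destroy stability. We then restore stability by corrugating the manifold inside the safe set. This second stage adapts Gromov's convex integration and its iterated convex hulls [7], [8] to flows, and is related to relaxed feedback [9]. The necessity proof is a degree argument in the tradition of [10], [11]. The reaching phase uses coordinates in which the obstacles disappear, an idea familiar from navigation functions [12].

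Safe SMC has also been approached by correcting the control of a given design, under the assumption that safety and stability are compatible [13]. Position constraints on mechanical systems are treated in [14], [15] by sliding on the graph of a safe velocity field, which may have undesired equilibria. Hybrid feedback gives global obstacle avoidance for single integrators [16]. To our knowledge, no earlier work characterizes the existence of an SSM or proves it for general multi-input linear plants.

Section II states the assumptions, Section III contains the results, Section IV gives examples, and Section V concludes.

**Notation.** Smooth means $C^\infty$, $\|\cdot\|$ is the Euclidean norm, and $\mathbb T=\mathbb R/\mathbb Z$. For a set $A$ of pairs $(z,y)$, its slice at $z$ is $A(z)=\{y:(z,y)\in A\}$.

## II. Preliminaries

We consider systems in regular form
$$
\begin{aligned}
\dot z&=F(z,y):=a(z)+b(z)y,\\
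\dot y&=f_2(x)+g_2(x)\big((I+\Delta(t,x))u+\delta(t,x)\big),
\end{aligned}\tag{1}
$$
where $x=(z,y)\in\mathbb R^d\times\mathbb R^m$, $d\ge1$ and $n=d+m$. The maps $a,b,f_2,g_2$ are smooth, $a(0)=0$, and $g_2(x)$ is invertible. The uncertain terms are measurable in $t$ and continuous in $x$, and they satisfy:

1. $\|\delta(t,x)\|\le\rho(t,x)$ for a known continuous function $\rho$.
2. $\Delta$ is bounded and $\lambda_{\min}\big(\tfrac12(\Delta+\Delta^T)\big)\ge\mu$ for a known $\mu>-1$.

The unsafe set is denoted by $\mathcal D$, and its projection on the $z$-space by $\Pi$. On the graph of a map $\kappa:\mathbb R^d\to\mathbb R^m$ the sliding dynamics are $\dot z=F_\kappa(z):=F(z,\kappa(z))$. For smooth $\kappa$ their flow is $\Phi^t_\kappa$.

**Definition 1.** A continuous map $\kappa$ is *safe* if its graph misses $\mathcal D$. It is *stable* if it is smooth, $\kappa(0)=0$, and the origin is globally asymptotically stable for $F_\kappa$. An *SSM* is the graph of a safe and stable map.

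Thus an SSM is connected, contains the origin, and is the zero set of the variable $y-\kappa(z)$, which has relative degree one on all of $\mathbb R^n$.

**Assumption 1.** The set $\mathcal D$ excludes the origin and is a finite union of pairwise disjoint, compact, contractible sets $\mathcal D_i$ whose slices $\mathcal D_i(z)$ are convex or empty.

Disjoint compact convex obstacles that exclude the origin satisfy this assumption.

**Assumption 2.** A stable map $\kappa_0$, not necessarily safe, is given.

**Assumption 3.** The matrix $b(z)$ has rank $m$ for all $z$, and the set of forced equilibria $\mathcal E:=\{x:F(x)=0\}$ is homeomorphic to $\mathbb R^m$.

Assumptions 2 and 3 hold for square block strict-feedback plants,
$$
\dot x_i=p_i(x_1,\dots,x_i)+G_i(x_1,\dots,x_i)x_{i+1},\qquad i<l,\quad y=x_l,
$$
with $x_i\in\mathbb R^m$, $p_i(0)=0$ and $G_i$ invertible. Backstepping gives $\kappa_0$, and $\mathcal E$ is a graph over $x_1$.

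We use two classical facts about a smooth vector field on $\mathbb R^d$ with a globally asymptotically stable origin. It has a smooth, positive definite, proper Lyapunov function whose derivative is negative off the origin [17]. Its index at the origin is $(-1)^d$ [18, Thm. 52.1].

**Lemma 1.** Let $m\ge2$, and let $H$ be $\mathbb R^m$ or an open half-space.

(a) If neither of two disjoint compact sets disconnects $H$, their union does not disconnect $H$.

(b) If $K$ is a finite union of pairwise disjoint compact convex sets, then $H\setminus K$ is connected, and every point of $H$ lies on a segment with endpoints in $H\setminus K$.

*Proof.* Part (a) follows from the Mayer–Vietoris sequence of the two complements, since $H_1(H)=0$.

For connectedness in (b), part (a) lets us take $K$ convex. A point of $H\setminus K$ lies in an open half-space $H'$ that misses $K$. Since $m\ge2$, the set $H\cap H'$ contains a ray from that point. The ray enters the part of $H$ outside a large ball centered on $\partial H$ (anywhere, if $H=\mathbb R^m$). That part is connected and misses $K$.

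The last claim holds because every point of $H$ lies on a line contained in $H$. ∎

## III. Safe Sliding Mode Control

Throughout this section, $m\ge2$ and Assumption 1 holds. The existence criterion is the following condition.

> **(E)** The connected component of the origin in $\mathcal E\setminus\mathcal D$ is unbounded.

**Definition 2.** A stable map $\kappa_0$ is *safely approximable* if, for every $\varepsilon>0$, there is a safe and stable $\kappa$ such that $\kappa-\kappa_0$ has compact support in $\mathbb R^d\setminus\{0\}$ and
$$
\|\Phi^t_\kappa(z)-\Phi^t_{\kappa_0}(z)\|<\varepsilon\qquad\text{for all } z\in\mathbb R^d,\ t\ge0.\tag{2}
$$

**Definition 3.** A *safe deformation* of $\kappa_0$ is a homotopy $\kappa_s$, $s\in[0,1]$, of continuous maps such that $\kappa_1$ is safe, all $\kappa_s$ equal $\kappa_0$ on a common neighborhood of the origin, and $F_{\kappa_s}(z)\ne0$ for $z\neq0$.

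The section has four parts. The first derives a safe deformation from (E), and the second derives safe approximability from a safe deformation. The third states the existence theorems, and the fourth treats the reaching phase.

### A. Avoiding the obstacles and the equilibria

A large constant map is safe, but does not pass through the origin. We shall join it to $\kappa_0$ inside a thin neighborhood of a curve of safe equilibria. The next lemma provides the junction.

**Lemma 2.** Let $J$ be a compact interval, and let $K\subset J\times\mathbb R^m$ be a finite union of pairwise disjoint compact sets $K_i$ with convex or empty slices. Any two continuous maps $\alpha,\beta:J\to\mathbb R^m$ whose graphs miss $K$ are homotopic through such maps.

*Proof.* Write the homotopy as $(1-s)\alpha(t)+s\beta(t)+q_t(s)$, with $q_t(0)=q_t(1)=0$. Call a path $q$ *good at $t$* if the resulting path from $\alpha(t)$ to $\beta(t)$ misses $K(t)$. This is an open condition on $(t,q)$ in the uniform norm. By Lemma 1, some $q$ is good at the left end of $J$. By compactness, it suffices to give each $t^*\in J$ an interval neighborhood $J^*$ across which any good path can be continued to the right.

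Choose $r>0$ so that the closed $r$-neighborhoods $N_i$ of the sets $K_i(t^*)$ are pairwise disjoint and miss $\alpha(t^*)$ and $\beta(t^*)$. Choose $J^*$ so that, on $J^*$, each $K_i(t)$ lies within $r/2$ of $K_i(t^*)$, while $\alpha$ and $\beta$ stay outside all $N_i$ and vary by less than $r/2$.

Let $q$ be good at $t\in J^*$. After a small homotopy, the associated path is polygonal. In the interior of each nonempty $N_i$ pick a point $c_i$ off the path, with $c_i\in K_i(t)$ if that slice is nonempty. Push the part of the path inside $N_i$ radially away from $c_i$ onto $\partial N_i$. By convexity it never meets $K(t)$ during this motion. The resulting $q'$ is good at every point of $J^*$.

By openness, the homotopy from $q$ to $q'$ can be run over a short interval to the right of $t$. After that we keep $q'$ fixed. ∎

**Lemma 3.** Under Assumptions 2 and 3, condition (E) implies that $\kappa_0$ has a safe deformation.

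*Proof.* *Step 1: coordinates.* Replace $y$ by $y+(b^Tb)^{-1}b^Ta$. This preserves Assumption 1 and gives $\mathcal E=\mathcal M\times\{0\}$ with $\mathcal M$ closed. Let $\psi:\mathbb R^m\to\mathcal M$ be a homeomorphism, and fix a unit vector $v\in\mathbb R^m$.

By (E), the point $\psi^{-1}(0)$ lies in the unbounded component $U$ of $\{\xi:(\psi(\xi),0)\notin\mathcal D\}$. For large $R$, the set $U$ contains $\{tv:t\ge R\}$. Some homeomorphism $g$ compactly supported in $U$ takes $Rv$ to $\psi^{-1}(0)$. Replacing $\psi(\xi)$ by $\psi(g(\xi+Rv))$, we may assume that $\psi(0)=0$ and that the closed curve
$$
\ell:=\{\psi(tv):t\ge0\}
$$
satisfies $(\ell\times\{0\})\cap\mathcal D=\emptyset$. Let $h:\mathbb R^d\to\mathbb R^m$ be a continuous extension of $\psi^{-1}$, and write $d_\ell(z)=\operatorname{dist}(z,\ell)$. Choose $r>0$ so that $(z,y)\notin\mathcal D$ whenever $d_\ell(z)\le r$ and $\|y\|\le r$.

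*Step 2: a safe map.* Let $w$ be $\kappa_0$ followed by the radial retraction onto the closed ball of radius $r$. Since $\kappa_0$ is stable, $w\ne0$ on $\mathcal M\setminus\{0\}$. Put $c=w(\psi(-v))$. Fix $y_\infty$ with $\|y_\infty\|>\max_{\mathcal D}\|y\|$, and $T>0$ such that $\psi(tv)\notin\Pi$ for $t\ge T$.

Apply Lemma 2 on $J=[0,T]$ to the sets $\{(t,y):(\psi(tv),y)\in\mathcal D_i\}$ together with the set $J\times\{0\}$. It gives a homotopy $\Gamma(t,s)\neq0$ from $c$ to $y_\infty$ with $(\psi(tv),\Gamma(t,s))\notin\mathcal D$.

Let $\tau(z)$ be the point of $J$ nearest to $v^Th(z)$. The set of $z$ for which $(z,\Gamma(\tau(z),s))\in\mathcal D$ for some $s$ is compact and misses $\ell$. Hence $d_\ell>2\eta$ on it for some $\eta\in(0,r)$.

Take a continuous $\chi:\mathbb R^d\to[0,1]$ that vanishes near $\ell$ and equals one where $d_\ell\ge\eta$. Set
$$
\Theta(z)=\psi\big((1-\chi)h(z)-\chi v\big)+(1-\chi)\big(z-\psi(h(z))\big).
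$$
This map is the identity near $\ell$, and equals $\psi(-v)$ where $d_\ell\ge\eta$. It sends $\mathcal M\setminus\{0\}$ into itself. Indeed, for $z$ in that set, $(1-\chi)h(z)=\chi v$ would require both $\chi>0$ and $z\in\ell$. Therefore
$$
\kappa_1(z)=\begin{cases}w(\Theta(z)),&d_\ell\le\eta,\\ \Gamma(\tau(z),\,d_\ell/\eta-1),&\eta\le d_\ell\le2\eta,\\ y_\infty,&d_\ell\ge2\eta,\end{cases}\tag{3}
$$
is continuous and safe, equals $\kappa_0$ near the origin, and has no zero on $\mathcal M\setminus\{0\}$.

*Step 3: the homotopy.* The maps $\kappa_0\circ\psi$ and $\kappa_1\circ\psi$ agree on a small closed ball $B$ about zero. Precompose each with the radial deformation retraction of $\mathbb R^m$ onto $B$. This gives a homotopy $g_s$ between them that is stationary on $B$ and has no zero off the origin. With $\bar\kappa_s=(1-s)\kappa_0+s\kappa_1$, put
$$
\kappa_s(z)=g_s(h(z))+\bar\kappa_s(z)-\bar\kappa_s(\psi(h(z))).
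$$
This homotopy joins $\kappa_0$ to $\kappa_1$ and is stationary near the origin. On $\mathcal M$ it equals $g_s\circ h$, so it is a safe deformation. ∎

### B. Recovering stability

In this subsection Assumption 2 holds, a safe deformation $\kappa_s$ is given, and $\varepsilon>0$ is fixed. Assumption 3 is not used.

Replace $\kappa_s(z)$ by $\kappa_{s\chi(z)}(z)$, where $\chi$ is a compactly supported cutoff equal to one on $\Pi$. Then all $\kappa_s$ equal $\kappa_0$ outside a compact subset of an annulus $\mathcal W=\{r<\|z\|<1/r\}$. Call a map *admissible* if it is smooth and equals $\kappa_0$ outside a compact subset of $\mathcal W$.

Let $V_0$ be a Lyapunov function for $F_{\kappa_0}$. Choose $0<c_1<c_2$ so that
$$
\{V_0\le c_1\}\subset\{\|z\|<\min(r,\varepsilon/2)\},\qquad \overline{\mathcal W}\subset\{V_0<c_2\}.
$$
The compact set $L=\{V_0\le c_2\}$ is forward invariant for every admissible map. Choose $T$ with $\Phi^T_{\kappa_0}(L)\subset\{V_0<c_1\}$, and define a pseudometric on admissible maps by
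$$
d_\Phi(\kappa,\kappa')=\max_{z\in L,\ 0\le t\le T}\|\Phi^t_\kappa(z)-\Phi^t_{\kappa'}(z)\|.
$$
By Gronwall's inequality, uniform convergence to an admissible map implies convergence in $d_\Phi$.

We shall make a safe map oscillate so that its average is a prescribed map. The oscillation needs a coordinate that increases along trajectories, so only velocities in a common half-space can be averaged. Chains record how many such steps are needed.

Two values $y,y'$ are *aligned at $z$* if some row vector $\theta$ satisfies $\theta F(z,y)>0$ and $\theta F(z,y')>0$. A *$j$-chain at $z$* is a tuple $c=(y_0,\dots,y_j)$ such that $(z,y_0)\notin\mathcal D\cup\mathcal E$ and consecutive entries are aligned. This is an open condition on $(z,c)$. We write $[c]=y_j$ for the last entry.

Let $\mathcal C_j$ be the set of maps $\kappa$ for which there are admissible maps $\kappa^0,\dots,\kappa^j=\kappa$ forming a $j$-chain at every $z\ne0$. The elements of $\mathcal C_0$ are safe.

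**Lemma 4.** Let $c$ be a $j$-chain at $z$, and suppose that $H=\{y:\theta F(z,y)>0\}$ contains $[c]$. For every $y\in H\setminus\mathcal D(z)$, there is a path of $j$-chains at $z$ from $c$ to $(y,\dots,y)$ whose last entry stays in $H$.

*Proof.* The set $H$ is an open half-space or $\mathbb R^m$, so the case $j=0$ is Lemma 1.

For $j\ge1$, let $\theta'$ align $y_{j-1}$ and $y_j$, and let $H'$ be the corresponding set. The intersection $H\cap H'$ contains a ray from $y_j$, hence a point $y'\notin\mathcal D(z)$. By induction, move $(y_0,\dots,y_{j-1})$ to $(y',\dots,y')$ with last entry in $H'$, leaving $y_j$ fixed. Next move $y_j$ to $y'$ along a segment. Finally, move the constant chain from $y'$ to $y$ inside the connected set $H\setminus\mathcal D(z)$. ∎

**Lemma 5.** Let $\nu:\mathbb R^d\times\mathbb T\to\mathbb R^m$ be smooth and equal to $\kappa_0(z)$ for $z$ outside a compact subset of $\mathcal W$. Let $\bar\nu(z)$ be its mean over $\phi\in\mathbb T$. Suppose that $\nu$ is independent of $\phi$ for $z$ outside a compact set $Q$, and that $\theta F(z,\nu(z,\phi))>0$ on $Q\times\mathbb T$ for a constant $\theta$.

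Then there are smooth functions $\varphi_M$ on a neighborhood of $Q$ such that the admissible maps $\nu_M(z)=\nu(z,\varphi_M(z))$ satisfy $d_\Phi(\nu_M,\bar\nu)\to0$ as $M\to\infty$.

*Proof.* Put $Y(z,\phi)=F(z,\nu(z,\phi))$. Since $F$ is affine in $y$, the mean of $Y$ is $\bar Y=F_{\bar\nu}$. For $z$ near $Q$, let $\Psi(z,\cdot)$ be the inverse of the increasing function
$$
\phi\mapsto\frac1{\theta\bar Y(z)}\int_0^\phi\theta Y(z,\phi')\,d\phi'.
$$
Then $\Psi(z,p+1)=\Psi(z,p)+1$. Define
$$
\varphi_M(z)=\Psi(z,M\theta z),\qquad R(z,p)=\frac1{\theta\bar Y(z)}\int_0^{\Psi(z,p)}\big(Y(z,\phi)-\bar Y(z)\big)\,d\phi.
$$
The function $R$ is periodic in $p$ and vanishes for $z\notin Q$, so it extends smoothly by zero. Near $Q$ it satisfies $\partial_pR=(Y-\bar Y)/(\theta Y)$, with $Y$ evaluated at $\phi=\Psi(z,p)$. Along solutions of $\dot z=F_{\nu_M}(z)$ we get
$$
\frac d{dt}\Big(z-\frac1MR(z,M\theta z)\Big)=\bar Y(z)-\frac1M\,\partial_zR\;Y.
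$$
Both $R$ and $\partial_zR\,Y$ are bounded independently of $M$. Gronwall's inequality gives $d_\Phi(\nu_M,\bar\nu)=O(1/M)$. ∎

**Lemma 6.** Every $\kappa\in\mathcal C_{j+1}$ is a $d_\Phi$-limit of elements of $\mathcal C_j$.

*Proof.* Let $(\kappa^0,\dots,\kappa^j,\kappa)$ be a chain of admissible maps, and put $c=(\kappa^0,\dots,\kappa^j)$. A partition of unity gives a continuous $\theta(z)$, $z\neq0$, that aligns $\kappa^j(z)$ and $\kappa(z)$. Let $\mathcal O$ be the open set of pairs $(z,c')$ such that $z\neq0$, $c'$ is a $j$-chain at $z$, and $\theta(z)F(z,[c'])>0$. Fix $\eta>0$.

*Step 1: loops with almost the right mean.* Choose a compact $Q_0\subset\mathcal W$ outside which $\kappa^j=\kappa$, and let $z^*\in Q_0$. By Lemma 1, $\kappa(z^*)$ is a convex combination of two points $y',y''\notin\mathcal D(z^*)$ at which $\theta(z^*)F(z^*,\cdot)>0$. By Lemma 4, a path $c(z^*)+p(s)$ in $\mathcal O(z^*)$, $s\in[0,1]$, with $p(0)=0$, visits the constant chains at $y'$ and $y''$. Parametrize it to rest at these two chains for suitable fractions of the time, so that the mean of its last entry is within $\eta$ of $\kappa(z^*)$.

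For $z$ near $z^*$, the path $c(z)+p(s)$ lies in $\mathcal O(z)$ and has mean last entry within $\eta$ of $\kappa(z)$. Cover $Q_0$ by such neighborhoods $U_1,\dots,U_l$, relatively compact in $\mathcal W$, with paths $p_1,\dots,p_l$. Add $U_0=\mathbb R^d\setminus Q_0$ and $p_0=0$. Take a subordinate partition of unity $\lambda_i$, and cutoffs $\chi_i$ supported in $U_i$ and equal to one on $\operatorname{supp}\lambda_i$. Concatenate the loops
$$
s\mapsto c(z)+p_i\big(\chi_i(z)(1-|2s-1|)\big),\qquad i=0,\dots,l,
$$
giving the $i$th loop the duration $(1-\zeta)\lambda_i(z)+\zeta/(l+1)$.

For small $\zeta>0$ we obtain a continuous family $\gamma(z,s)$, $s\in[0,1]$. It lies in $\mathcal O(z)$ for $z\ne0$, equals $c(z)$ outside a compact set $Q\subset\mathcal W$, and has mean last entry within $2\eta$ of $\kappa(z)$.

*Step 2: one phase for each ball.* Cover $Q$ by open balls $B_1,\dots,B_k$ with closures in $\mathcal W$. Take them so small that a constant $\theta_i$ satisfies $\theta_iF(z,[\gamma(z,s)])>0$ for all $z\in\overline B_i$ and all $s$. Choose smooth $\beta_i\ge0$ with $\{\beta_i>0\}=B_i$, and set
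$$
\omega(z,\phi)=\sum_{i=1}^k\beta_i(z)\cos2\pi\phi_i,\qquad\phi\in\mathbb T^k.
$$
For $z\in\bigcup B_i$, the level sets of $\omega(z,\cdot)$ have measure zero. Hence $G(z,t)=\operatorname{meas}\{\phi:\omega(z,\phi)\le t\}$ is continuous there, and $G(z,\omega(z,\cdot))$ is uniformly distributed on $[0,1]$.

Extend $\gamma(z,G(z,t))$ by $c(z)$ off $Q$. Mollify its difference from $c(z)$ in the variables $(z,t)$, and substitute $t=\omega(z,\phi)$. A sufficiently fine mollification gives a smooth family $\hat c(z,\phi)$ with these properties:

- **P.1.** It is a $j$-chain at every $z\ne0$, and equals $c(z)$ outside a compact subset of $\mathcal W$.
- **P.2.** It is independent of $\phi_i$ for $z\notin\overline B_i$, and $\theta_iF(z,[\hat c(z,\phi)])>0$ for $z\in\overline B_i$.
- **P.3.** The mean of $[\hat c]$ over $\mathbb T^k$ is within $3\eta$ of $\kappa(z)$.

*Step 3: removing the phases.* By P.2, Lemma 5 applies to the mean of $[\hat c]$ over $\phi_2,\dots,\phi_k$, with $\overline B_1$ and $\theta_1$. Substitute $\phi_1=\varphi_M(z)$ in $\hat c$. The new family has $k-1$ phases and still satisfies P.1 and P.2. For large $M$, its mean last entry is as close as we wish in $d_\Phi$ to the previous one.

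After $k$ substitutions we have a $j$-chain of admissible maps. Its last entry is arbitrarily $d_\Phi$-close to the mean in P.3. Letting $\eta\to0$ completes the proof. ∎

**Lemma 7.** A stable map that has a safe deformation is safely approximable.

*Proof.* The fields $F_{\kappa_s}$ have no zero off the origin, and depend on $s$ only on a compact subset of $\mathcal W$. So for large $j$ the maps $\kappa_{1-i/j}$, $i=0,\dots,j$, form a chain at every $z\ne0$. Mollifying their differences from $\kappa_0$ shows that $\kappa_0\in\mathcal C_j$. By Lemma 6 and induction, there are safe admissible maps $\kappa$ with $d_\Phi(\kappa,\kappa_0)$ arbitrarily small.

Choose one with $d_\Phi(\kappa,\kappa_0)<\varepsilon$ and $\Phi^T_\kappa(L)\subset\{V_0<c_1\}$. On $\{V_0\le c_1\}$ the two vector fields agree. That set is forward invariant and has diameter less than $\varepsilon$. Hence solutions starting in $L$ converge to zero and satisfy (2). Solutions starting outside $L$ coincide with those of $F_{\kappa_0}$ until they enter $L$. Lyapunov stability holds because $\kappa=\kappa_0$ near the origin. ∎

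### C. Existence of a safe sliding manifold

**Theorem 1.** Let $m\ge2$, and let Assumptions 1–3 hold. The following statements are equivalent:

1. System (1) has an SSM.
2. Condition (E) holds.
3. The map $\kappa_0$ is safely approximable.

*Proof.* Lemmas 3 and 7 give 2 ⇒ 3, and 3 ⇒ 1 is immediate.

To prove 1 ⇒ 2, let $\kappa$ be safe and stable. Suppose that the component $\mathcal E_0$ in (E) is bounded. It is relatively open in $\mathcal E$, so the bounded open set
$$
U=\big\{x:\operatorname{dist}(x,\mathcal E_0)<\min\{1,\operatorname{dist}(x,\mathcal E\setminus\mathcal E_0)\}\big\}
$$
contains $\mathcal E_0$. Moreover, $\partial U\cap\mathcal E\subset\overline{\mathcal E_0}\setminus\mathcal E_0\subset\mathcal D$.

Put $\sigma=y-\kappa(z)$. For $s\in[0,1]$, the map $\big(F(z,\kappa(z)+s\sigma),\sigma\big)$ vanishes only at the origin. So does $\big(F_\kappa(z),y-s\kappa(z)\big)$. Hence the Brouwer degree of $(F,\sigma)$ on $U$ equals that of $(F_\kappa(z),y)$, which is $(-1)^d$.

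On the other hand, $\sigma$ has no zero on $\mathcal D$, each $\mathcal D_i$ is contractible, and $\mathbb R^m\setminus\{0\}$ is connected. So $\sigma|_{\mathcal D}$ is homotopic to a nonzero constant through nowhere vanishing maps. By Tietze's theorem, this homotopy extends to a homotopy $\sigma_s$ on $\mathbb R^n$ from $\sigma$ to that constant. No map $(F,\sigma_s)$ vanishes on $\partial U$, and the last one vanishes nowhere. The degree is therefore zero, a contradiction. ∎

A stabilizable linear plant with $m<n$ independent inputs has, in suitable linear coordinates, the form (1) with $F=Az+By$ and $(A,B)$ stabilizable [2]. For such plants neither (E) nor Assumption 3 has to be checked.

**Theorem 2.** Let $F=Az+By$ and $m\ge2$. Let $\mathcal D$ be a finite union of pairwise disjoint compact convex sets that exclude the origin. Every map $\kappa_0(z)=Kz$ with $A+BK$ Hurwitz is safely approximable. Moreover, if $(A,B)$ is stabilizable, there is an SSM that is the graph of a polynomial map.

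*Proof.* Replacing $y$ by $y-Kz$, we may assume that $A$ is Hurwitz and $\kappa_0=0$.

*Case $\operatorname{rank}B\ge2$.* Restrict $y$ to a complement of $\ker B$. The restricted obstacles are convex and disjoint, and the restricted equilibria form a linear space of dimension $\operatorname{rank}B$. Assumption 3 holds, Lemma 1 gives (E), and Theorem 1 applies.

*Case $\operatorname{rank}B\le1$.* Write $-A^{-1}By=(\lambda y)v$, where $v\in\mathbb R^d$ is a unit vector and the row vector $\lambda$ may be zero. Then $\mathcal E=\{(tv,y):t=\lambda y\}$. For $t\ne0$, the set $H_t=\{y:t(t-\lambda y)>0\}$ is an open half-space or $\mathbb R^m$, and contains zero.

The set $\{(t,y):t\ne0,\ y\in H_t\setminus\mathcal D(tv)\}$ is open, and its slices at $t\neq0$ are nonempty and connected by Lemma 1. It contains $(t,0)$ for small and for large $|t|$. Take a piecewise constant selection, and bridge each jump by running quickly along a path in the slice. This gives a continuous selection $\alpha(t)$ that vanishes near zero and for $|t|\ge T$. Take $T$ so large that $tv\notin\Pi$ for $|t|\geq T$.

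Lemma 2 gives a safe homotopy $\Gamma$ from $\alpha$ to a large constant $y_\infty$ over $J=[-T,T]$. Let $\ell=\mathbb Rv$, let $\tau(z)$ be the point of $J$ nearest to $v^Tz$, and choose $\eta$ as in Lemma 3. Define $\kappa_1$ by (3), with $\alpha(\tau(z))$ in the first line. This map is safe and vanishes near the origin. Since $s\kappa_1(tv)=s\alpha(t)\in H_t$, the family $s\kappa_1$ is a safe deformation, and Lemma 7 applies.

*A polynomial SSM.* Let $\kappa$ be safe, stable and compactly supported in $\mathbb R^d\setminus\{0\}$. Let $V=z^TPz$, where $A^TP+PA=-I$. Choose $c$ with $\Pi\cup\operatorname{supp}\kappa\subset\{V<c\}$. Take a polynomial map $p$ with $p(0)=0$ that is $C^1$-close to $\kappa$ on $\{V\le3c\}$, and set
$$
\hat\kappa=p-(V/2c)^MB^TPz.
$$
Along $F_{\hat\kappa}$,
$$
\dot V=-\|z\|^2+2z^TPBp-2(V/2c)^M\|B^TPz\|^2.
$$
This is negative for $c\le V\le3c$, where $p$ is small. For $V\ge3c$ it is at most $-\|z\|^2+\frac12\|p\|^2(2c/V)^M$, which is negative throughout that region when the integer $M$ is large.

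On $\{V\le c\}$, the map $\hat\kappa$ is $C^1$-close to $\kappa$ for large $M$. Hence it is safe, and $\dot V<0$ on a fixed punctured ellipsoid around the origin. By continuous dependence, all solutions from $\{V\le c\}$ enter that ellipsoid. Thus $\hat\kappa$ is stable. ∎

### D. Safe reaching and robust stabilization

Controlling the value of a sliding variable does not in itself give safety, because one level set may contain both safe and unsafe states. We now construct a variable all of whose level sets are safe. Call a diffeomorphism of $\mathbb R^n$ *vertical* if it preserves $z$.

**Lemma 8.** Let $\mathcal U\subset\mathcal V\subset\mathbb R^n$ be open, with every $\mathcal V(z)$ connected and every $\mathcal U(z)$ nonempty. For all $R,\eta>0$ there is a vertical diffeomorphism $g$, compactly supported in $\mathcal V$, such that $g(\mathcal U)$ covers $\mathcal V\cap\{\|x\|<R\}$ up to measure $\eta$.

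*Proof.* Fill $\mathcal V\cap\{\|x\|<R\}$, up to measure $\eta/2$, by a finite union $C$ of disjoint closed coordinate cubes. For each $z^*$, a smooth isotopy compactly supported in $\mathcal V(z^*)$ carries $C(z^*)$ into $\mathcal U(z^*)$. It first shrinks each cube toward its center and then moves the centers, which is possible because $\mathcal V(z^*)$ is connected and $m\ge2$. By compactness and openness, the same isotopy works for all $z$ near $z^*$.

Cover the projection of $C$ by a grid of cubes $Q$, so small that one isotopy $g^Q_t$ works over each. Take cutoffs $\chi_Q$ supported in the interior of $Q$ and equal to one outside a subset of $Q$ of small measure. The map $(z,y)\mapsto(z,g^Q_{\chi_Q(z)}(y))$ for $z\in Q$, extended by the identity, is a vertical diffeomorphism. It carries all of $C$, except a part of measure less than $\eta/2$, into $\mathcal U$. Let $g$ be its inverse. ∎

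**Lemma 9.** Let the graph $\mathcal S$ of $\kappa$ be an SSM. There are an open set $\Omega$ with $\mathcal S\subset\Omega\subset\mathbb R^n\setminus\mathcal D$ and a smooth map $\sigma:\Omega\to\mathbb R^m$ such that:

1. $\sigma=y-\kappa(z)$ near $\mathcal S$;
2. $x\mapsto(z,\sigma(x))$ is a diffeomorphism of $\Omega$ onto $\mathbb R^n$;
3. $\mathbb R^n\setminus(\mathcal D\cup\Omega)$ has measure zero.

The set $\Omega$ can be chosen to contain any one prescribed safe state.

*Proof.* Let $\Xi_0(z,s)=(z,\kappa(z)+s)$. Choose $r_0>0$ so that $\Xi_0(\{\|s\|\le r_0\})$ misses $\mathcal D$, and put $r_j=r_0+j$.

Suppose that $\Xi_j$ is vertical and that the tube $T_j=\Xi_j(\{\|s\|\le r_j\})$ misses $\mathcal D$. Since $\mathcal D$ is compact, so does the tube of a slightly larger radius. Precompose $\Xi_j$ with a radial diffeomorphism in $s$ that fixes $\{\|s\|\le r_j\}$ pointwise and sends $r_{j+1}$ to that larger radius. Call the result $\Xi_j'$.

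By Lemma 1, the set $\mathcal V=\mathbb R^n\setminus(\mathcal D\cup T_j)$ has connected slices. Apply Lemma 8 with $\mathcal U=\Xi_j'(\{r_j<\|s\|<r_{j+1}\})$, $R=j+1$ and $\eta=2^{-j}$. Put $\Xi_{j+1}=g\circ\Xi_j'$. Then $\Xi_{j+1}=\Xi_j$ for $\|s\|\le r_j$. The tube $T_{j+1}$ misses $\mathcal D$ and covers the safe part of the ball of radius $j+1$ up to measure $2^{-j}$.

The limit $\Xi$ is a diffeomorphism of $\mathbb R^n$ onto $\Omega=\bigcup_jT_j$. Let $\sigma$ be the second component of $\Xi^{-1}$. This proves the three properties.

Finally, let $x_0=(z_0,y_0)\notin\Omega$ be safe. The connected set $\mathbb R^m\setminus(\mathcal D\cup T_0)(z_0)$ contains $y_0$ and a point of $\Omega(z_0)$. An isotopy that moves this point to $y_0$, cut off in $z$, gives a vertical diffeomorphism supported off $\mathcal D\cup T_0$. Compose $\Xi$ with it. ∎

On $\Omega$ we have $\dot\sigma=f_0+g_0\big((I+\Delta)u+\delta\big)$, where
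$$
f_0=\frac{\partial\sigma}{\partial z}F+\frac{\partial\sigma}{\partial y}f_2,\qquad g_0=\frac{\partial\sigma}{\partial y}g_2.
$$
The matrix $g_0$ is invertible by Lemma 9. Let $V$ be a Lyapunov function for $F_\kappa$, fix $t_f>0$, and put $\bar\sigma=g_0^T\sigma$. Consider the unit control
$$
u=-k(t,x)\frac{\bar\sigma}{\|\bar\sigma\|},\qquad k=\frac{\|g_0^{-1}f_0\|+\rho+\|g_0^{-1}\|\,q}{1+\mu},\tag{4}
$$
where
$$
q(x)=|\nabla V(z)F(z,y)|+\frac{\pi}{2t_f}\big(1+\|\sigma\|^2\big).
$$
The first term of $q$ prevents finite escape of $z$. The second is a fixed-time reaching term in the spirit of [19]. Solutions are understood in the sense of Filippov [20].

**Theorem 3.** Let $m\ge2$, let Assumption 1 hold, and let $\mathcal S$ be an SSM. Take $\Omega$ and $\sigma$ from Lemma 9, so that $\Omega$ contains almost every safe state. For all uncertainties allowed in Section II, every solution of (1), (4) starting in $\Omega$ at time zero exists for all $t\ge0$, remains in $\Omega$, and lies on $\mathcal S$ for $t\ge t_f$. The origin is asymptotically stable and attracts all of $\Omega$.

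*Proof.* While $\sigma\ne0$,
$$
\sigma^T\dot\sigma\le\|\bar\sigma\|\big(\|g_0^{-1}f_0\|+\rho-(1+\mu)k\big)=-\|\bar\sigma\|\,\|g_0^{-1}\|\,q\le-\|\sigma\|\,q.
$$
Thus $\frac d{dt}\|\sigma\|\le-q$ while $\sigma\neq0$. In particular, $\sigma$ cannot leave zero, and on $\mathcal S$ we have $\dot z=F_\kappa(z)$.

The function $V(z)+\|\sigma\|$ is therefore nonincreasing in both phases. By Lemma 9, its sublevel sets are compact subsets of $\Omega$. This gives forward completeness, safety and Lyapunov stability.

During the reaching phase, $\frac d{dt}\arctan\|\sigma\|\le-\pi/(2t_f)$, so $\sigma$ vanishes by time $t_f$. Convergence follows because $\kappa$ is stable. ∎

**Remark 1.** The exceptional null set cannot be empty when $\mathcal D\ne\emptyset$. Indeed, $\Omega$ is contractible and $\mathbb R^n\setminus\mathcal D$ is not. Each safe state is nevertheless served by some choice of $\sigma$, with the same SSM.

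**Remark 2.** The function $W=V(z)+\frac12\|\sigma\|^2$ is proper on $\Omega$, and its derivative along the input directions is $\sigma^Tg_0$. This vanishes exactly on $\mathcal S$, where the derivative of $W$ along the drift is negative off the origin. Hence $W$ is a control Lyapunov function on $\Omega$, and every SSM considered here has the gradient form proposed in [3]. There is no conflict with [5], [6], since $W$ is defined only on $\Omega$.

## IV. Examples

We present four examples. The first two apply the theorems, and the last two show that their hypotheses cannot simply be dropped.

**Example 1 (linear surfaces do not suffice).** In $\mathbb R^n$, let
$$
\mathcal D_i=\{x:x_i=i,\ \|x\|_\infty\le i\},\qquad i=1,\dots,n.
$$
These sets are compact, convex and pairwise disjoint. Every line through the origin meets one of them, as is seen by choosing a coordinate of largest modulus along the line. So no linear sliding manifold is safe. By Theorem 2, every stabilizable linear plant with $2\le m<n$ independent inputs has a polynomial SSM for these obstacles.

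**Example 2 (an exact threshold).** Let $d=m=2$, $e=(1,0)^T$, and
$$
\dot z=y-\|z\|^2e,\qquad\mathcal D=\{\|z\|\le R,\ \|y-2e\|\le1\}.
$$
The map $\kappa_0=\|z\|^2e-z$ is stable, and $\mathcal E=\{y=\|z\|^2e\}$. The unsafe equilibria are those with $1\le\|z\|\le\min(R,\sqrt3)$. By Theorem 1, an SSM exists if and only if $R<1$. Thus a single convex obstacle can exclude every SSM of a nonlinear plant.

**Example 3 (one input).** Let $\dot z=y$ with $d=m=1$, and let $\mathcal D=\{0\le z\le1,\ y=z-1\}$. Condition (E) holds. A stable map has $\kappa(0)=0$ and $\kappa(1)<0$. Then $\kappa(z)-z+1$ changes sign on $[0,1]$, so $\kappa$ is not safe.

**Example 4 (overlapping obstacles).** Let $d=1$, $m=2$, $\dot z=y_1$, and
$$
\mathcal D=\{0\le z\le1,\ \|y-ze\|_\infty=\tfrac12\},
$$
with $e$ as in Example 2. This is a union of four parallelograms that share edges. The graph of a safe map with $\kappa(0)=0$ must stay inside this tube. Hence $F_\kappa(1)>\frac12$, and $\kappa$ is not stable.

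## V. Conclusions and Discussion

With at least two inputs and disjoint compact convex obstacles, every stabilizable linear plant has an SSM. Under Assumptions 2 and 3, existence for a nonlinear plant is decided by a connectedness test in the $m$-dimensional set of forced equilibria. In both cases a unit control gives robust safety and stabilization from almost every safe state. Neither a control Lyapunov-barrier function nor a planned transient has to be supplied.

These are existence results, and the construction has a cost. The manifold may oscillate rapidly and take large values of $y$, so estimate (2) concerns $z$ only. We give no bound on the equivalent control or on the degree of the polynomial SSM. The gain in (4) is unbounded near $\partial\Omega$.

Several problems remain open. One is to find the least control amplitude needed to slide past given obstacles. Others are to find criteria for a single input, for reduced dynamics that are not affine in $y$, and for input distributions that are not involutive. Obstacles that constrain only the position are unbounded in $y$ and are not covered: no global graph can avoid them, so they require a different notion of SSM.
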